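\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Global Costs Are No Harder Than Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning with a global cost, a learner repeatedly divides a job
among $d$ machines and pays a convex function of the accumulated loads.
The sum of the loads gives the experts problem, whose regret is of order
$\sqrt{T\ln d}$. For general costs, and even for $\ell_p$ norms with
$1<p<2$, the known bounds grow polynomially with $d$.
We show that this gap is unnecessary. For every nondecreasing convex cost
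that is $1$-Lipschitz in $\ell_1$ and $K$-Lipschitz in $\ell_\infty$,
where $K=d$ is always valid, we attain regret $\sqrt{(T/2)\ln(eK)}+2$.
The benchmark is the best fixed allocation, or the concave envelope of its
cost when that cost is not concave. The leading constant is optimal.
We also prove that the minimax regret over this class is
$\Theta(\min\{TK/d,\sqrt{(TK/d)\ln K}\})$ for all $T$ and $3\le K\le d$,
which determines the regret for top-$k$ norms with $k\ge3$.
Further results are an optimistic bound with adaptive stepsizes, an optimal
$O(\sqrt{KT})$ bound under bandit feedback, and the bound
$\sqrt{(T/2)(2+\ln d)}+2$ for every norm, monotone or not.
The main tool is a Blackwell condition that holds for all machines at once.
\end{abstract}

\section{Introduction}

Many allocation problems have objectives that are not sums of losses over
rounds. A scheduler may care about its busiest machine, its $k$ busiest
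machines, or a norm of all the loads. \citet{ekmm} introduced online
learning with global costs to model such objectives. Using approachability
\citep{blackwell}, they proved that sublinear regret is possible whenever
the cost is convex and the cost of the best fixed allocation is concave in
the losses.

The dependence on the number $d$ of machines has remained undetermined.
The general bound of \citet{ekmm} is of order $\sqrt{dT}$, times Lipschitz
constants that may themselves depend on $d$. For the makespan
($\ell_\infty$) they obtained $O(\sqrt T\ln d)$. This was improved to
$O(\sqrt{T\ln d})$, non-constructively by \citet{rst} and in polynomial
time by \citet{liu}. \citet{kwon} treated arbitrary norms, and for
$\ell_p$ with $p>1$ obtained
\begin{equation}\label{eq:kwon}
O\left(\sqrt T\,\max\{d^{1/p-1/2},\sqrt{\ln d}\}\right).
\end{equation}
As $p$ decreases to $1$ this approaches $\sqrt{dT}$, although $p=1$ is the
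experts problem, where Hedge attains $\sqrt{(T/2)\ln d}$. Is there a
global cost that is harder to learn than the sum?

The obstacle in existing analyses is geometric. They bound the distance
from the load vector to a target set through a single smooth potential or
strongly convex regularizer. For a general cost the relevant distance is
$\ell_1$, and a martingale with unit steps in $\ell_1^d$ can travel a
distance of order $\sqrt{dT}$.

In this paper we give each machine its own potential, and show that one
allocation controls all $d$ potentials simultaneously. It follows that no
nondecreasing convex cost is harder than the sum, asymptotically even in
the leading constant. The role of the number of experts is played by the
$\ell_\infty$ Lipschitz constant $K\le d$ of the cost. We find the minimax
regret as a function of $T$, $d$ and $K$ up to a universal factor. For
fixed $K$ it \emph{decreases} with the number of machines.

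The method also accommodates predictions of the losses, and bandit
feedback with indivisible jobs, where it matches the rate of $K$-armed
bandits. For norms, a second algorithm removes the assumption of
monotonicity.

\section{Background}

\subsection{Online Learning with Global Costs}

Let $\Delta$ be the probability simplex in $\reals^d$ and let
$\mathcal X=\{x\ge0:\sum_ix_i\le1\}$. Inequalities and scalar functions
act on vectors coordinatewise, and $\odot$ is the coordinatewise product.
In round $t$ the learner picks $\alpha_t\in\Delta$ and then observes a loss
vector $\ell_t\in[0,1]^d$ chosen by an adversary. The loads and cumulative
losses are
\[
\Lambda_T=\sum_{t=1}^T\alpha_t\odot\ell_t,\qquad L_T=\sum_{t=1}^T\ell_t .
\]
The learner knows a cost $C:\mathcal X\to\reals$ and pays
$T\,C(\Lambda_T/T)$.

For $1\le K\le d$, let $\mathcal C(d,K)$ be the class of convex
nondecreasing costs with $C(0)=0$ that are $1$-Lipschitz in $\ell_1$ and
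$K$-Lipschitz in $\ell_\infty$. After shifting and scaling, every convex
nondecreasing Lipschitz cost belongs to $\mathcal C(d,d)$. At interior
points of $\mathcal X$, the subgradients of $C\in\mathcal C(d,K)$ lie in
$Q_K=\{\lambda\in[0,1]^d:\sum_i\lambda_i\le K\}$. By continuity,
\begin{equation}\label{eq:lip}
C(x)-C(x')\le\max_{\lambda\in Q_K}\langle\lambda,x-x'\rangle
\qquad\forall x,x'\in\mathcal X .
\end{equation}
Unless stated otherwise $C\in\mathcal C(d,K)$, and we write
$\kappa=\ln(eK)$.

\subsection{The Benchmark}

The cost of the best fixed allocation against an average loss $y$ is
\[
C^*(y)=\min_{\alpha\in\Delta}C(\alpha\odot y).
\]
\citet{ekmm} assume that $C^*$ is concave. Following \citet{bs}, we drop
this assumption by using the concave envelope
\[
B(y)=\sup\{\E\,C^*(Y):\ Y\in[0,1]^d\text{ finitely supported},\ \E Y=y\}.
\]
The regret is
\[
\Reg_T=T\,C(\Lambda_T/T)-\OPT_T,\qquad \OPT_T=T\,B(L_T/T).
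\]
When $C^*$ is concave, $B=C^*$ and this is the original definition.

In particular this is so for every norm $C=\norm{\cdot}$. For $y>0$, the
substitution $z=\alpha\odot y$ gives
\begin{equation}\label{eq:norm}
C^*(y)=\min_{z\ge0,\ \norm z=1}\Big(\sum_i z_i/y_i\Big)^{-1},
\end{equation}
a minimum of multiples of weighted harmonic means. Hence $C^*$ is concave,
nondecreasing and positively homogeneous on $\reals^d_{\ge0}$, and
\[
\Reg_T=\norm{\Lambda_T}-\min_{\alpha\in\Delta}\norm{\alpha\odot L_T}.
\]

Taking a concave envelope can increase a Lipschitz constant. The next lemma
shows that here it does not.

\begin{lemma}\label{lem:bench}
We have $0\le B(y)\le\min\{K/d,\min_iy_i\}$. If $y,y'\in[0,1]^d$ and
$a,\delta\ge0$ satisfy $y\le(1+a)y'+\delta\one$, then
\[
B(y)\le(1+a)B(y')+\delta .
\]
\end{lemma}
\begin{proof}
The allocations $\one/d$ and $e_i$ show that
$0\le C^*(y)\le\min\{K/d,\min_iy_i\}$. The upper bound is concave, so it
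also bounds $B$.

Next, $B$ is nondecreasing. Given $Y$ with mean $y$, the variables
$Y_i+\theta_i(1-Y_i)$ with $\theta\in[0,1]^d$ dominate $Y$ and can have any
mean between $y$ and $\one$, and $C^*$ is nondecreasing.

The last claim is trivial if $B(y)\le\delta$. Otherwise let
$c=(1-\delta/B(y))/(1+a)\in(0,1]$. Since $y_i\ge B(y)$, we have
$cy_i\le(y_i-\delta)/(1+a)\le y_i'$. Monotonicity, concavity and $B(0)=0$
give $B(y')\ge B(cy)\ge cB(y)=(B(y)-\delta)/(1+a)$.
\end{proof}

Thus $B$ is continuous, and the target set
\[
\mathcal S=\{(x,y)\in\mathcal X\times[0,1]^d:\ C(x)\le B(y)\}
\]
is convex and compact. It contains $(0,0)$, and it contains
$(\alpha\odot y,y)$ whenever $\alpha$ attains $C^*(y)$.

\section{One Potential per Machine}

Along with $\alpha_t$, our learner chooses a point $(x_t,y_t)\in\mathcal S$.
We think of $x_t$ as a budget for the loads, justified by a forecast $y_t$
of the losses. Since $\mathcal S$ is convex, the regret is small if, on each
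machine, the load barely exceeds the total budget and the total forecast
barely exceeds the total loss.

\subsection{A Coordinatewise Blackwell Condition}

Blackwell's condition is a single inequality for a weighted sum of
coordinates. In our problem the load of machine $i$ depends only on the loss
of machine $i$, and the losses range over a product set. This allows $d$
separate inequalities.

\begin{lemma}\label{lem:blackwell}
Let $f_1,\dots,f_d:[0,1]^2\to\reals$ be continuous and convex in their first
argument. Suppose that $\E f_i(\E Z,Z)\le0$ for every $i$ and every random
variable $Z\in[0,1]$. Then there are $\alpha\in\Delta$ and
$(x,y)\in\mathcal S$ such that
\begin{equation}\label{eq:blackwell}
\alpha_iz+f_i(y_i,z)\le x_i\qquad\forall i\in\{1,\dots,d\},\ z\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
For a finitely supported law $P$ of a pair
$(I,Z)\in\{1,\dots,d\}\times[0,1]$, let
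\[
H(\alpha,x,y;P)=\E_P\left[\alpha_IZ+f_I(y_I,Z)-x_I\right].
\]
This function is continuous and convex on the compact convex set
$\Delta\times\mathcal S$, and affine in $P$. The minimax theorem
\citep{fan} gives $\min\sup_PH=\sup_P\min H$, with both minima over
$\Delta\times\mathcal S$.

Fix $P$. Let $y_i=\E[Z\mid I=i]$, or $y_i=0$ if $P(I=i)=0$. Let $\alpha$
attain $C^*(y)$ and put $x=\alpha\odot y$. Then $(x,y)\in\mathcal S$.
Conditionally on $I=i$, the term $\alpha_iZ-x_i$ has mean zero and
$f_i(y_i,Z)$ has nonpositive mean. So $\min H\le0$ for every $P$.
Therefore some $(\alpha,x,y)$ has $H\le0$ for every $P$, and point masses
give \eqref{eq:blackwell}.
\end{proof}

\subsection{General Bound}

We use the potential
\[
\Phi_\eta(u)=\frac{e^{\eta u}-1}{\eta K}.
\]
If $F$ is convex with $F(0)\le0$, then $F(\eta u)/\eta$ is nondecreasing in
$\eta>0$ \citep[Lemma 1]{dh}. Hence
\begin{equation}\label{eq:persp}
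\Phi_{\eta'}(u)\le\Phi_\eta(u)\qquad\text{for }0<\eta'\le\eta .
\end{equation}
Call a continuous function $g:[0,1]\to\reals$ an \emph{$\eta$-surrogate} if
$g(z)\ge z$ for all $z$ and
\begin{equation}\label{eq:surr}
\E\exp\big(\eta(\E Z-g(Z))\big)\le1
\qquad\text{for every random variable }Z\in[0,1].
\end{equation}

The algorithm keeps a vector $u_t\in\reals^d$, starting from $u_1=0$. At the
start of round $t$ it selects a stepsize $\eta_t>0$ and $\eta_t$-surrogates
$g_{t,1},\dots,g_{t,d}$, which may depend on the past. It then proceeds as
follows.
\begin{enumerate}
\item If $u_{t,j}\ge1+(\ln K)/\eta_t$ for some $j$, take $\alpha_t=e_j$ and
$x_t=y_t=0$.
\item Otherwise take $(\alpha_t,x_t,y_t)$ from Lemma~\ref{lem:blackwell} with
\[
f_i(y,z)=\Phi_{\eta_t}\big(u_{t,i}+y-g_{t,i}(z)\big)-\Phi_{\eta_t}(u_{t,i}).
\]
The hypothesis of the lemma holds by \eqref{eq:surr}.
\item Play $\alpha_t$, observe $\ell_t$, and set
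$u_{t+1,i}=u_{t,i}+y_{t,i}-g_{t,i}(\ell_{t,i})$.
\end{enumerate}
The potential of a machine is a reserve of unused budget. Step 1 applies
when a machine can pay for the whole job from its reserve.

\begin{theorem}\label{thm:general}
Suppose that the stepsizes are nonincreasing, and that $a,b\ge0$ satisfy
$\sum_{t=1}^Tg_{t,i}(\ell_{t,i})\le(1+a)L_{T,i}+b$ for every $i$. Then
\[
\Reg_T\le a\,\OPT_T+b+\frac{\kappa}{\eta_T}+2 .
\]
\end{theorem}
\begin{proof}
We first claim that for all $t$ and $i$,
\begin{equation}\label{eq:step}
\alpha_{t,i}\ell_{t,i}+\Phi_{\eta_t}(u_{t+1,i})-\Phi_{\eta_t}(u_{t,i})
\le x_{t,i}.
\end{equation}
In Step 2 this is \eqref{eq:blackwell}. In Step 1 we have
$u_{t+1}\le u_t-\ell_t$, which proves the claim for $i\ne j$. It also proves
it for $i=j$, because $\Phi_{\eta_t}'(v)=e^{\eta_tv}/K\ge1$ for
$v\ge u_{t,j}-1$.

Sum \eqref{eq:step} over $t$. Using \eqref{eq:persp},
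$\Phi_{\eta_1}(0)=0$ and $\Phi_{\eta_T}\ge-1/(\eta_TK)$, we get
\begin{equation}\label{eq:load}
\Lambda_T\le\sum_{t=1}^Tx_t+\frac{1}{\eta_TK}\one .
\end{equation}

A coordinate of $u_t$ can increase only in Step 2. It then starts below
$1+(\ln K)/\eta_t$ and increases by at most $1$. So
$u_{T+1,i}\le2+(\ln K)/\eta_T$ for all $i$, and the update rule gives
\begin{equation}\label{eq:forecast}
\sum_{t=1}^Ty_t\le(1+a)L_T+\Big(b+\frac{\ln K}{\eta_T}+2\Big)\one .
\end{equation}

Let $(\bar x,\bar y)\in\mathcal S$ be the average of the points $(x_t,y_t)$.
By \eqref{eq:lip} and \eqref{eq:load},
\[
T\,C(\Lambda_T/T)\le T\,C(\bar x)+\frac1{\eta_T}
\le T\,B(\bar y)+\frac1{\eta_T}.
\]
By \eqref{eq:forecast} and Lemma~\ref{lem:bench},
$T\,B(\bar y)\le(1+a)\OPT_T+b+(\ln K)/\eta_T+2$.
\end{proof}

By Hoeffding's lemma, $g(z)=z+\eta/8$ is an $\eta$-surrogate. This gives our
main bound.

\begin{theorem}\label{thm:main}
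Let $g_{t,i}(z)=z+\eta_t/8$. With $\eta_t=\sqrt{8\kappa/T}$,
\[
\Reg_T\le\sqrt{\frac{T\ln(eK)}2}+2 .
\]
With $\eta_t=2\sqrt{\kappa/t}$, we have $\Reg_T\le\sqrt{T\ln(eK)}+2$ for all
$T$ simultaneously.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:general} with $a=0$ and $b=\sum_t\eta_t/8$. For the
second claim use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
\end{proof}

For an integer $K$, the cost $\sum_ix_i$ belongs to $\mathcal C(K,K)$ and
gives the experts problem. Its minimax regret divided by
$\sqrt{(T/2)\ln K}$ tends to $1$ as $T\to\infty$ and then $K\to\infty$
\citep[Sections 2.2 and 3.7]{cbl}. So the leading constant of the first
bound cannot be improved.

\subsection{Optimism and Adaptive Stepsizes}

Suppose that a prediction $m_t\in[0,1]^d$ of $\ell_t$ is available before
round $t$, as in \citet{rs}. For $\eta_t\le1/2$ define
\begin{equation}\label{eq:opt}
g_{t,i}(z)=m_{t,i}-\frac1{\eta_t}\ln\big(1+\eta_t(m_{t,i}-z)\big).
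\end{equation}
Since $v-v^2\le\ln(1+v)\le v$ for $v\ge-1/2$,
\begin{equation}\label{eq:sandwich}
z\le g_{t,i}(z)\le z+\eta_t(z-m_{t,i})^2 .
\end{equation}
With $w=\eta_t(\E Z-m_{t,i})$, the expectation in \eqref{eq:surr} equals
$e^w(1-w)\le1$. So \eqref{eq:opt} is an $\eta_t$-surrogate. Second-order
corrections of this type were used for experts by \citet{cms} and
\citet{sl}.

\begin{theorem}\label{thm:opt}
Let $E_t=\sum_{s\le t}\norm{\ell_s-m_s}_\infty^2$. With the surrogates
\eqref{eq:opt} and $\eta_t=\sqrt{\kappa/(4\kappa+E_{t-1})}$, for all $T$,
\[
\Reg_T\le3\sqrt{\kappa E_T}+2\kappa+2 .
\]
\end{theorem}
\begin{proof}
The stepsizes are nonincreasing and at most $1/2$. By \eqref{eq:sandwich},
Theorem~\ref{thm:general} applies with $a=0$ and
$b=\sum_t\eta_t(E_t-E_{t-1})$. Since $E_t\le4\kappa+E_{t-1}$, the $t$-th
term is at most $2\sqrt\kappa(\sqrt{E_t}-\sqrt{E_{t-1}})$, so
$b\le2\sqrt{\kappa E_T}$. Finally
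$\kappa/\eta_T\le2\kappa+\sqrt{\kappa E_T}$.
\end{proof}

\subsection{The Minimax Regret}

Take $m_t=0$ in \eqref{eq:opt} and a constant $\eta\le1/2$. Then
$g_{t,i}(z)\le(1+\eta)z$, and Theorem~\ref{thm:general} gives the
small-loss bound
\begin{equation}\label{eq:small}
\Reg_T\le\eta\,\OPT_T+\frac\kappa\eta+2 .
\end{equation}
Since $\OPT_T\le TK/d$, this improves on Theorem~\ref{thm:main} when $K$ is
much smaller than $d$. The resulting rate is optimal in all three
parameters. Let $V_T(C)$ be the infimum, over possibly randomized learners,
of the largest expected regret on a loss sequence of length $T$.

\begin{theorem}\label{thm:minimax}
Let $T\ge1$, $3\le K\le d$ and $n=TK/d$. Then
\[
\frac1{12}\min\{n,\sqrt{n\kappa}\}\le\sup_{C\in\mathcal C(d,K)}V_T(C)
\le3\min\{n,\sqrt{n\kappa}\}.
\]
The upper bound holds for all $1\le K\le d$. The lower bound holds for the
top-$\lfloor K\rfloor$ norm, the sum of the $\lfloor K\rfloor$ largest loads.
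\end{theorem}
The proof is in the appendix.

\subsection{Examples}

A monotone norm with $\max_i\norm{e_i}=1$ belongs to $\mathcal C(d,K)$ with
$K=\norm\one$.

\subsubsection*{Top-$k$ norms}
Here $K=k$. For every $T$ and $3\le k\le d$, the minimax regret is
\[
\Theta\left(\min\left\{\frac{Tk}d,\sqrt{\frac{Tk\ln k}d}\right\}\right).
\]

\subsubsection*{$\ell_p$ norms}
Here $K=d^{1/p}$, so for every $p\in[1,\infty]$ the regret is at most
\[
3\sqrt{T\,d^{1/p-1}\Big(1+\frac{\ln d}p\Big)} .
\]
This improves the dependence on $d$ in \eqref{eq:kwon} by a polynomial factor
for every $p$, with a constant that is uniform in $p$.

\subsubsection*{Costs that are not norms}
The total overload $\sum_i\max\{x_i-c_i,0\}$, for capacities $c_i\ge0$,
belongs to $\mathcal C(d,d)$. The congestion cost $\frac12\sum_ix_i^2$
belongs to $\mathcal C(d,1)$. For these costs the benchmark is $B$.

\subsubsection*{Computation}
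For both families of surrogates, $e^{-\eta g(z)}$ is convex in $z$, so
\eqref{eq:blackwell} need only be imposed at $z\in\{0,1\}$. Step 2 is then a
convex feasibility problem over $\Delta\times\mathcal S$ with $2d$ additional
constraints. For a monotone norm, \eqref{eq:norm} gives
$B(y)=1/\norm{1/y}_*$ in terms of the dual norm. For a general cost,
evaluating $B$ may be hard, and we make no claim of efficiency.

\section{Generalizations}

\subsection{Bandit Feedback}

Now suppose that jobs are indivisible. The learner draws a machine
$I_t\sim\alpha_t$ and observes only $\ell_{t,I_t}$. The load vector is the
realized one, $\Lambda_T=\sum_t\ell_{t,I_t}e_{I_t}$, and the benchmark is
unchanged.

We use the polynomial potential of \citet{ab}. For $R\ge3$ and $A=R\sqrt K$,
let
\[
\Psi(u)=\frac{R^2}{A-u},\qquad u<A .
\]
Start from $u_1=0$. In round $t$, put $p_{t,i}=\Psi'(u_{t,i})$ and proceed as
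follows.
\begin{enumerate}
\item If $u_{t,j}\ge A-R+1$ for some $j$, take $\alpha_t=e_j$, $x_t=y_t=0$
and $\hat\ell_t=\ell_{t,j}e_j$.
\item Otherwise take $(\alpha_t,x_t,y_t)$ from Lemma~\ref{lem:blackwell} with
$f_i(y,z)=p_{t,i}(y-z)$. Draw $I_t$ and let
\[
\hat\ell_{t,i}=\frac{\ell_{t,i}\,\mathbb I\{I_t=i\}}
{\max\{\alpha_{t,i},p_{t,i}\}} .
\]
\item Set $u_{t+1}=u_t+y_t-\hat\ell_t$.
\end{enumerate}
The estimates are biased downward. This is harmless, since we only need an
upper bound on the forecasts.

\begin{theorem}\label{thm:bandit}
Let $T\ge5$ and $R=\sqrt{2T}$. For every $C\in\mathcal C(d,K)$ and every
loss sequence fixed in advance,
\[
\E\,\Reg_T\le9\sqrt{KT}.
\]
\end{theorem}
The proof is in the appendix. For an integer $K\ge2$, the cost $\sum_ix_i$
with $d=K$ is the $K$-armed bandit problem, whose minimax regret is at least
$\frac1{20}\min\{\sqrt{KT},T\}$ \citep[Theorem 5.1]{acfs}. Since always
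$\Reg_T\le T$, the optimal bound in terms of $K$ and $T$ is
$\Theta(\min\{\sqrt{KT},T\})$.

\subsection{Arbitrary Norms}

Inequality \eqref{eq:load} is one-sided, so it does not control a norm that
is not monotone, such as one that penalizes differences between loads. For
norms, homogeneity lets us replace \eqref{eq:load} by an identity. The
allocation itself serves as the reserve, and the next lemma says how to
replenish it.

\begin{lemma}\label{lem:refill}
Let $C=\norm\cdot$ be any norm with $\max_i\norm{e_i}\le1$. Let $w>0$ satisfy
$\sum_iw_i=1-\rho$ with $0<\rho<1$. Then there is $x>0$ with
$\sum_ix_i=\rho$ such that $y=\ln(\one+x/w)$ satisfies
\[
C^*(y)\ge-\ln(1-\norm x).
\]
\end{lemma}
The proof is in the appendix. Let $\varepsilon=1-e^{-\eta}$ and
$\alpha_1=\one/d$. After observing $\ell_t$, set
\begin{equation}\label{eq:refill}
w_t=\alpha_t\odot(\one-\varepsilon\ell_t),\qquad\alpha_{t+1}=w_t+x_t ,
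\end{equation}
where $x_t$ and $y_t$ come from Lemma~\ref{lem:refill} applied to $w_t$. If
$w_t=\alpha_t$, take $x_t=y_t=0$. This is the multiplicative update of
\citet{fs}, with a normalization step that depends on the norm.

\begin{theorem}\label{thm:norms}
For every norm with $\max_i\norm{e_i}\le1$, update \eqref{eq:refill} with
$\eta=\sqrt{8(2+\ln d)/T}$ guarantees
\[
\norm{\Lambda_T}-\min_{\alpha\in\Delta}\norm{\alpha\odot L_T}
\le\sqrt{\frac{T(2+\ln d)}2}+2 .
\]
\end{theorem}
\begin{proof}
Note that $\norm\cdot\le\norm\cdot_1$. So $h_t=\norm{x_t}/\varepsilon$
satisfies $0\le h_t\le\langle\alpha_t,\ell_t\rangle\le1$. Summing
\eqref{eq:refill} gives
$\varepsilon\Lambda_T=\alpha_1-\alpha_{T+1}+\sum_tx_t$, and therefore
\[
\norm{\Lambda_T}\le\frac2\varepsilon+\sum_th_t\le2+\frac2\eta+\sum_th_t .
\]
Since $1-\varepsilon z\ge e^{-\eta z}$ on $[0,1]$, we have
$\ln\alpha_{t+1}\ge\ln\alpha_t-\eta\ell_t+y_t$. As $\alpha_{T+1}\le\one$, it
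follows that $\sum_ty_t\le\eta L_T+(\ln d)\one$. By \eqref{eq:norm}, $C^*$ is
nondecreasing and superadditive. Together with the triangle inequality this
gives
\[
\sum_tC^*(y_t)\le C^*\big(\eta L_T+(\ln d)\one\big)\le\eta\,C^*(L_T)+\ln d .
\]
By Lemma~\ref{lem:refill} and Hoeffding's lemma,
\[
C^*(y_t)\ge-\ln(1-h_t+h_te^{-\eta})\ge\eta h_t-\eta^2/8 .
\]
The last three displays show that
$\norm{\Lambda_T}-C^*(L_T)\le(2+\ln d)/\eta+\eta T/8+2$.
\end{proof}

\section{Related Work}

The closest results are those of \citet{ekmm}, \citet{rst}, \citet{liu} and
\citet{kwon}, discussed in the introduction. The last two build on
reductions from approachability to online optimization \citep{abh,shimkin},
and their bounds depend on a strongly convex regularizer for a dual ball.
\citet{emm} obtain logarithmic regret for stochastic losses. \citet{ks} and
\citet{kms} study more general vector costs, also with bandit feedback. Their
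adversarial guarantees lose a multiplicative factor against the benchmark,
whereas ours are additive.

Several ingredients of our analysis come from earlier work. Controlling a
potential through a Blackwell condition is the method of \citet{hm},
\citet{cbl03} and \citet{gordon}. The treatment of decreasing stepsizes by
\eqref{eq:persp} is that of \citet{dh}. Tracking an auxiliary sequence in the
target set is due to \citet{bs}. The hypothesis of
Lemma~\ref{lem:blackwell} is a supermartingale condition of the kind used in
defensive forecasting \citep{vts}, and its proof adapts the minimax argument
behind Blackwell's dual condition. What we add is the conclusion for every
coordinate separately, and a potential that exchanges an error
$1/(\eta K)$ in each load for an error $(\ln K)/\eta$ in each forecast. The
proof of Lemma~\ref{lem:refill} is a variant of the variational proof of the
factorization theorem of \citet{loz}.

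\section{Conclusion}

Every nondecreasing convex cost, and every norm, can be learned at the rate
of the experts problem with the same leading constant. For nondecreasing
costs the effective number of experts is the ratio $K$ of the $\ell_\infty$
and $\ell_1$ Lipschitz constants, under both full and bandit feedback.

Our optimality statements concern the classes $\mathcal C(d,K)$ and the
top-$k$ norms. Other individual costs may admit faster rates in $T$, as
smooth target sets do \citep{shimkin}. We leave two questions open. Does a
logarithmic dependence on $d$ hold for convex costs that are neither monotone
nor norms? And how does the bandit regret over $\mathcal C(d,K)$ decrease
with $d$ when $1\ll K\ll d$?

\appendix

\section{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}[Upper bound]
Suppose that $n\ge4\kappa$. Use \eqref{eq:small} with
$\eta=\sqrt{\kappa/n}\le1/2$. Since $\OPT_T\le n$ by Lemma~\ref{lem:bench},
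and $\sqrt{n\kappa}\ge2$, the regret is at most
$2\sqrt{n\kappa}+2\le3\sqrt{n\kappa}=3\min\{n,\sqrt{n\kappa}\}$.

If $n<4\kappa$, play the uniform allocation. Its cost is at most
$T\,C(\one/d)\le n\le2\min\{n,\sqrt{n\kappa}\}$, and $\OPT_T\ge0$.
\end{proof}

\begin{proof}[Lower bound]
Let $k=\lfloor K\rfloor\ge3K/4$. The top-$k$ norm is
$C(x)=\max_{\lambda\in Q_k}\langle\lambda,x\rangle$ for $x\ge0$, and it
belongs to $\mathcal C(d,K)$. Put
\[
r=\lfloor\log_2(2k/3)\rfloor\ge1,\qquad\mu=\frac k{3d}\le\frac13 .
\]
Call $2^r$ of the machines special, and index them by
$\sigma\in\{-1,1\}^r$. All other machines have loss $1$ in every round.

The rounds are independent. In round $t$ draw $J_t$ uniformly from
$\{1,\dots,r\}$. Independently draw $\xi_t$, equal to $1$ or $-1$ with
probability $\mu$ each and to $0$ otherwise. Special machine $\sigma$ has
loss $\mathbb I\{\xi_t=-\sigma_{J_t}\}$, whose mean is $\mu$.

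Let $\lambda_i=1$ on the special machines and $\lambda_i=\mu$ on the others.
Then $\sum_i\lambda_i\le2k/3+\mu d=k$, so $\lambda\in Q_k$. Also
$\lambda_i\E\ell_{t,i}=\mu$ for every $i$. Since $\alpha_t$ is independent of
$\ell_t$, every learner has
\[
\E\,C(\Lambda_T)\ge\E\langle\lambda,\Lambda_T\rangle=\mu T .
\]

Let $S_j=\sum_t\xi_t\mathbb I\{J_t=j\}$. The total loss of machine $\sigma$
is $\frac12\sum_t|\xi_t|-\frac12\sum_j\sigma_jS_j$. Allocating everything to
the best special machine shows that
\[
\E\,\OPT_T\le\mu T-\frac r2\,\E|S_1| .
\]
With $v=2\mu T/r$ we have $\E S_1^2=v$ and $\E S_1^4\le v+3v^2$. By H\"older's
inequality,
\[
\E|S_1|\ge\frac{(\E S_1^2)^{3/2}}{(\E S_1^4)^{1/2}}
\ge\frac v{\sqrt{1+3v}}\ge\frac12\min\{v,\sqrt v\}.
\]
Hence $\E\,\Reg_T\ge\frac14\min\{2\mu T,\sqrt{2\mu Tr}\}$.

Finally, $2\mu T\ge n/2$. Also $2^{r+1}>2k/3\ge K/2$, so
$\kappa\le1+(r+2)\ln2\le4r$. The expected regret is therefore at least
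$\frac14\min\{n/2,\sqrt{n\kappa/8}\}\ge\frac1{12}\min\{n,\sqrt{n\kappa}\}$.
Some fixed loss sequence attains at least this average.
\end{proof}

\section{Proof of Theorem~\ref{thm:bandit}}

\begin{proof}
Since $T\ge5$, we have $R\ge3$. A coordinate of $u_t$ increases only in
Step 2, from below $A-R+1$ and by at most $1$. So $u_{t,i}<A$ always, and the
algorithm is well defined. Write $\E_t$ for expectation given the first $t-1$
rounds, and let $(\bar x,\bar y)\in\mathcal S$ be the average of the points
$(x_t,y_t)$.

\emph{Forecasts.} In both steps $\E_t\hat\ell_t\le\ell_t$. Since
$\sum_ty_t=u_{T+1}+\sum_t\hat\ell_t$, we get $T\,\E\bar y\le L_T+A\one$.
Jensen's inequality and Lemma~\ref{lem:bench} give
\begin{equation}\label{eq:bforecast}
T\,\E\,C(\bar x)\le T\,\E B(\bar y)\le T\,B(\E\bar y)\le\OPT_T+A .
\end{equation}

\emph{One round.} Define
\[
D_{t,i}=\ell_{t,i}\mathbb I\{I_t=i\}+\Psi(u_{t+1,i})-\Psi(u_{t,i})-x_{t,i}.
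\]
We claim that
\begin{equation}\label{eq:moments}
\E_tD_{t,i}\le\frac2R\big(x_{t,i}+\sqrt{\alpha_{t,i}}\big),\qquad
\E_t(D_{t,i}-\E_tD_{t,i})^2\le9\alpha_{t,i}.
\end{equation}
In Step 1, $D_t$ is determined by the past. Moreover $D_{t,i}=0$ for
$i\ne j$, and $D_{t,j}\le0$ because $\Psi'\ge1$ on $[A-R,A)$. So
\eqref{eq:moments} holds.

Consider Step 2, and drop the indices $t$ and $i$. Let $q=A-u>R-1\ge2$, so
that $p=R^2/q^2$, and let $M=\max\{\alpha,p\}$. Taking $z=0$ and $z=1$ in
\eqref{eq:blackwell} gives
\begin{equation}\label{eq:linear}
py+\max\{\alpha-p,0\}\le x .
\end{equation}
For $h\le1$ we have $q-h\ge q/2$, and so
\[
\Psi(u+h)-\Psi(u)=ph+\frac{ph^2}{q-h}\le ph+\frac2Rp^{3/2}h^2 .
\]
Apply this with $h=y-\hat\ell$. Using $h^2\le y^2+\hat\ell^2$,
$\E_t\hat\ell=\alpha\ell/M$ and $\E_t\hat\ell^2\le\alpha/M^2$,
\[
\E_tD\le\Big[\alpha\ell\Big(1-\frac pM\Big)+py-x\Big]
+\frac2R\Big(p^{3/2}y^2+\frac{p^{3/2}\alpha}{M^2}\Big).
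\]
The square bracket is nonpositive by \eqref{eq:linear}, since
$\alpha(1-p/M)=\max\{\alpha-p,0\}$. Also $p^{3/2}y^2\le(py)^{3/2}\le x$,
because $py\le x\le1$, and $p^{3/2}\alpha/M^2\le\alpha/\sqrt M\le\sqrt\alpha$.
This proves the first part of \eqref{eq:moments}.

Given the past, $D$ takes one value if $I_t=i$ and another otherwise. Their
difference is
\[
\ell-\big[\Psi(u+y)-\Psi(u+y-\ell/M)\big].
\]
The bracket lies between $0$ and $\Psi'(u+y)\ell/M\le4p\ell/M\le4\ell$. So
the difference is at most $3$ in absolute value, which proves the second part.

\emph{Loads.} Let $N=\sum_t(D_t-\E_tD_t)$. By \eqref{eq:moments} and
orthogonality of martingale differences, $\E\norm N_2^2\le9T$. Summing the
definition of $D_t$ and using $\Psi\ge0$,
\[
\Lambda_T-T\bar x\le\Psi(0)\one+\frac2R\sum_{t=1}^T(x_t+\sqrt{\alpha_t})+N .
\]
Here $\Psi(0)=R/\sqrt K$ and $\norm{x_t+\sqrt{\alpha_t}}_2\le2$. Every
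$\lambda\in Q_K$ is nonnegative, with $\norm\lambda_1\le K$ and
$\norm\lambda_2\le\sqrt K$. So \eqref{eq:lip} gives
\[
T\,\E\,C(\Lambda_T/T)\le T\,\E\,C(\bar x)
+\sqrt K\Big(R+\frac{4T}R+3\sqrt T\Big).
\]
Combining this with \eqref{eq:bforecast},
\[
\E\,\Reg_T\le\sqrt K\Big(2R+\frac{4T}R+3\sqrt T\Big)
=(4\sqrt2+3)\sqrt{KT}\le9\sqrt{KT}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:refill}}

\begin{proof}
For $x>0$ define
\[
G(x)=\sum_i\int_1^{x_i}\frac{dv}{\ln(1+v/w_i)} .
\]
This function is strictly concave and strictly increasing in each coordinate.
Its $i$-th term tends to $-\infty$ as $x_i\to0$. So for each $s>0$ it has a
unique maximizer $x(s)>0$ on the compact set $\{x\ge0:\norm x\le s\}$.
Scaling up increases $G$, so $\norm{x(s)}=s$.

The map $s\mapsto x(s)$ is continuous. Indeed, the feasible sets are dilations
of one compact set, so as $s'\to s$ every limit point of $x(s')$ is a
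maximizer for $s$, and that maximizer is unique. The sum $\sum_ix_i(s)$ tends
to $0$ as $s\to0$, and it is at least $\norm{x(s)}=s$. Hence there is
$s\le\rho$ with $\sum_ix_i(s)=\rho$. Let $x=x(s)$ and $y=\ln(\one+x/w)$.

The gradient of $G$ at $x$ is $1/y$. First-order optimality gives
$s\sum_iz_i/y_i\le\sum_ix_i/y_i$ for every $z\ge0$ with $\norm z=1$. By
\eqref{eq:norm}, this says that $s/C^*(y)\le\sum_ix_i/y_i$.

Now $x_i/y_i$ is the logarithmic mean of $w_i$ and $w_i+x_i$. By H\"older's
inequality and $s\le\rho$,
\[
\sum_i\frac{x_i}{y_i}
=\int_0^1\sum_iw_i^\theta(w_i+x_i)^{1-\theta}\,d\theta
\le\int_0^1(1-\rho)^\theta\,d\theta
\le\int_0^1(1-s)^\theta\,d\theta=\frac s{-\ln(1-s)} .
\]
Therefore $C^*(y)\ge-\ln(1-s)$.
\end{proof}

\end{document}
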